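# Removable and Irremovable Spurious Links in Network Identification from Corrupt Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outputs of a linear dynamical network pass through random state space channels, such as random delays and packet drops, the inverse power spectrum acquires spurious links. We ask which of these links remain undecidable when the whole law of the data is used. For Gaussian networks, under a mild condition on the nonzero cross-spectra, we give an exact answer, with every channel unknown and every node possibly corrupt. Apart from a harmless filter, the ambiguity at a node is a linear space that depends only on its channel and on whether sensor noise is allowed there. A nondeterministic channel with $n$ states leaves at most $\max(n,1)$ real parameters undetermined. Without sensor noise, none remains if the channel can pass more than half of its input, and one half is sharp. If the channel can also lose data, none remains even under sensor noise of unknown law. In particular, noise-free cascades of filters, random gains, random delays and packet drops never hide the graph of a Gaussian network.

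## I. Introduction

Networks in power systems, neuroscience and finance often have to be identified from passive recordings. These recordings suffer from clock errors, lost packets and sensor noise. Subramanian, Lamperski and Salapaka [1] modeled such defects by state space systems with independent, identically distributed (IID) random matrices. They showed that each corrupt stream acquires an extra term in its power spectrum, and that this term can join all neighbors of the node by spurious links.

In the power spectrum, a random delay looks like additive noise. However, the error made by a random delay is generated by the signal itself, and the other streams carry information about that signal. It is therefore natural to ask which corruptions destroy the network structure and which merely hide it from second order methods.

### A. Related Work

With perfect measurements, the inverse power spectrum reveals the moral graph of a linear network [2]. Spurious links caused by corruption are located in [1] for this method, and in [3] for directed information.

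They are removed in [4] for bidirectional trees whose corrupt nodes are at least three hops from each other and from the leaves. For static Gaussian models with unknown additive noise, trees [5] and general graphs [6] are recovered up to an equivalence class. The class in [6] does not resolve the edges inside a biconnected block. The corrections in [10], [11] apply to general graphs, but use prior information about the moments of the corruption.

Gaussian signals are the classical obstruction in errors-in-variables problems [7], [8]. They are also excluded from the deconvolution theorem with unknown noise in [9].

Jones [12] and Parzen [13] studied spectra under missing observations. For a known periodic pattern, all lags are seen when the observed runs are longer than the gaps. Our threshold of one half extends this observation to unknown random systems with memory.

Probing a system by correlation with Gaussian inputs goes back to Lee and Schetzen [14], and random operators are identified from a known input in [15]. We use the first idea, although here neither the input nor any clean signal is observed.

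### B. Our Contribution

We attach two linear spaces to a random channel: the spectral perturbations that it erases, and those that it turns into nonrandom covariances. Theorem 1 bounds and classifies these spaces. Theorem 2 shows that they are exactly the ambiguity left by the data.

Consequently, the unavoidable spurious links are those of the perturbed graph of [1], formed with only the nodes whose space is nonzero. For the delay and packet drop models of [1] there are no such nodes. A sensor that cannot read and transmit at the same time, on the other hand, can make a chain indistinguishable from a triangle without adding any noise.

Compared with [4]–[6], we obtain exact recovery with cycles and with all nodes corrupt. We assume Gaussian signals, which [1] and [4] do not. Our results concern identifiability from the law of the data, and we give no finite sample bounds.

### C. Paper Organization

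Section II recalls the network model. Section III describes the channels and classifies their ambiguity spaces. Section IV determines what the data identify, and Section V draws the consequences for the graph. Section VI concludes. The Appendix proves the classification.

### D. Notation

The variable $z$ lies on the unit circle, and $\int f$ is the mean of $f$ over the circle.

$R_{ij}[k]=\mathbb E\,y_i[t+k]y_j[t]$ and $\Phi_{ij}(z)=\sum_kR_{ij}[k]z^{-k}$.

For a real sequence $g$, $\hat g(z)=\sum_s g[s]z^s$. The unit sequence at time $t$ is $b_t$.

$\mathcal R$ is the space of rational functions $\delta$ with real coefficients, no poles on the circle, and $\delta(z)=\delta(z^{-1})$.

For $\delta=\sum_k\rho[k]z^{-k}$ with $\rho$ real, even and summable,
$$\langle f,g\rangle_\delta=\int \hat f\,\overline{\hat g}\,\delta=\sum_{s,r}f[s]\rho[s-r]g[r].$$

## II. Background on LTI Network Identification

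A dynamic influence model (DIM) on $V=\{1,\dots,N\}$ is a system $y=\Lambda(z)y+e$, where $\Lambda$ has zero diagonal and the $e_i$ are independent. We assume only that $y$ is a zero-mean stationary Gaussian process whose spectrum $\Phi$ is rational, bounded and positive definite on the circle.

**Definition 1 (Graph).** The graph $\Gamma$ of $\Phi$ has the edge $i-j$ when $i\ne j$ and $(\Phi^{-1})_{ij}\not\equiv0$.

For a DIM, $\Gamma$ is contained in the moral graph and equals it apart from exceptional cancellations [2], [1, Remark 3]. Passing each $y_i$ through an invertible scalar filter does not change $\Gamma$.

**Definition 2 (Perturbed Graph [1]).** For $Z\subset V$, the graph $\Gamma_Z$ joins two nodes when $\Gamma$ has a path between them with all intermediate nodes, if any, in $Z$.

**Definition 3 (Partners).** Distinct nodes $i,j$ are partners if $\Phi_{ij}\not\equiv0$.

Partners need not be adjacent. In a generic DIM in which some node reaches all others, all pairs are partners.

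The partner relation and $\Gamma$ have the same connected components, and the partner relation will be visible in the data. A component with at most two nodes has an evident graph. We therefore assume that $\Gamma$ is connected and $N\ge3$.

## III. Uncertainty Description

### A. Random State Space Channels

Each stream is observed through a system of the form
$$x[t+1]=A[t]x[t]+B[t]y[t],\qquad u[t]=C[t]x[t]+D[t]y[t]+v[t].$$
Here $x[t]\in\mathbb R^n$, and the quadruples $M[t]=(A[t],B[t],C[t],D[t])$ are IID. Node indices are omitted in this section. The stationary response is $u=Gy+v$, where row $t$ of the lower triangular matrix $G$ is
$$g_t[t]=D[t],\qquad g_t[s]=C[t]A[t-1]\cdots A[s+1]B[s]\quad(s<t).$$
We call $G$ the *channel*. Its mean transfer function is $H=\mathbb E\hat g_0$, and its power gain is $\gamma=\mathbb E|\hat g_0|^2$.

**Assumption 1.** $M[t]$ has finite second moments, and $\mathbb E\,g_0[-k]^4\le c\lambda^k$ for some $c$ and some $\lambda<1$. Moreover, $H\not\equiv0$ and $\gamma>0$ on the circle.

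All channels below satisfy this assumption. The function $H$ is rational and may have zeros on the circle.

The past enters only through the state. For $s\le0<t$,
$$g_t[s]=o_t\,\beta_s,\qquad o_t=C[t]A[t-1]\cdots A[1],\quad \beta_s=A[0]\cdots A[s+1]B[s]\in\mathbb R^n. \tag{1}$$

A signal with spectrum $\delta$ produces an output with spectrum
$$\mathcal T\delta=\sum_t\mathbb E\langle g_t,g_0\rangle_\delta\,z^{-t},\qquad\text{and}\qquad \int\mathcal T\delta=\int\gamma\delta .$$
We use this formula for sign-changing $\delta$ as well. The channel is *regular* if $\mathcal T$ is injective on $\mathcal R$. The decomposition in the next lemma is that of [1, Theorem 2 and Lemma 3].

**Lemma 1.** *Let $\delta$ have real, even, exponentially decaying coefficients. Then $\mathcal T\delta=|H|^2\delta+\theta_\delta$ with $\theta_\delta\in\mathcal R$. If $\mathcal T\delta=0$, then $\delta\in\mathcal R$. If, in addition, $\theta_\delta$ does not change sign, then $\delta=0$. Finally, $\dim\ker\mathcal T\le n$.*

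*Proof.* The coefficients of $\theta_\delta$ are $\tau[t]=\mathbb E\langle g_t-\mathbb Eg_t,\ g_0-\mathbb Eg_0\rangle_\delta$. They are even and decay exponentially.

Write $\bar A,\bar C$ for the means of $A[t],C[t]$. For $t\ge1$, the covariance of $g_t[s]$ and $g_0[r]$ vanishes if $s\ge1$. If $s\le0$, it equals $\bar C\bar A^{t-1}\operatorname{Cov}(\beta_s,g_0[r])$ by (1). Hence $(\tau[t])_{t\ge1}$ lies in
$$\mathcal O=\{(\bar C\bar A^{t-1}x)_{t\ge1}:x\in\mathbb R^n\},$$
which is finite dimensional and so closed under pointwise limits. Thus $\theta_\delta\in\mathcal R$.

If $\mathcal T\delta=0$, then $\delta=-\theta_\delta/|H|^2$ is rational. If $\theta_\delta$ has one sign, so does $\delta$, and $\int\gamma\delta=0$ forces $\delta=0$. This applies in particular when $\tau[t]=0$ for all $t\ge1$. Therefore $\delta\mapsto(\tau[t])_{t\ge1}$ embeds $\ker\mathcal T$ in $\mathcal O$. ∎

**Definition 4 (Ambiguity Spaces).**
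$$\begin{aligned}\mathcal N&=\{\delta\in\mathcal R:\ \langle g_t,g_s\rangle_\delta=0\text{ almost surely, for all }s,t\},\\ \mathcal L&=\{\delta\in\mathcal R:\ \langle g_t,g_s\rangle_\delta\text{ is almost surely constant, for all }s,t\}.\end{aligned}$$

Clearly $\mathcal N=\mathcal L\cap\ker\mathcal T$.

**Definition 5 (Throughput).** Let $G_L=(g_t[s])_{1\le t,s\le L}$. The best and worst throughputs are
$$r^+=\limsup_{L\to\infty}\frac{\operatorname{ess\,sup}\operatorname{rank}G_L}{L},\qquad r^-=\liminf_{L\to\infty}\frac{\operatorname{ess\,inf}\operatorname{rank}G_L}{L}.$$

These depend on which events are possible, however unlikely. A link that drops 99% of its packets independently has $r^+=1$.

**Theorem 1.** *For a channel with $n$ states:*

1. *$\dim\mathcal N\le n$, and $\mathcal N=\{0\}$ if $r^+>1/2$.*
2. *If $\mathcal L\ne\mathcal N$, then $r^-=1$ and $\mathcal N=\{0\}$. In that case either $G$ is deterministic and $\mathcal L=\mathcal R$, or $\dim\mathcal L=1$.*

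*In particular, $\mathcal L=\{0\}$ whenever $r^+>1/2$ and $r^-<1$.*

The proof is in the Appendix.

### B. Data Corruption Examples

*1) Standard cascades.* A standard cascade is a series connection of independent stages, each satisfying Assumption 1 and of one of the following types:

- a stable causal rational filter;
- a finite filter whose tap vector is IID in time, which includes random gains and bounded random delays $u[t]=y[t-d[t]]$;
- a packet drop, where $u[t]=y[t]$ with probability $p>0$ and $u[t]=u[t-1]$ otherwise.

The cascade is *lossy* if it contains a packet drop with $p<1$, or a random delay taking at least two values.

**Lemma 2.** *A standard cascade satisfies Assumption 1, is regular, and has $r^+=1$. A lossy one has $r^-\le1/2$, and hence $\mathcal L=\{0\}$.*

*Proof.* For the first two types the rows $g_t$ are independent, so $\theta_\delta$ is constant. For a packet drop, the conditional mean of $g_t-\mathbb Eg_t$ given the past is $(1-p)(g_{t-1}-\mathbb Eg_{t-1})$. Thus $\tau[t]=(1-p)^{|t|}\tau[0]$, and $\theta_\delta$ has one sign. By Lemma 1, each stage is regular.

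With positive probability, the first tap of a stage that is not almost surely zero is nonzero at all times $1,\dots,L$. On this event $G_L$ has corank bounded independently of $L$.

For two stages in series, the state matrices are again IID. The moment bounds pass to the product by independence, and
$$H=H^{(2)}H^{(1)},\qquad \mathcal T=\mathcal T^{(2)}\mathcal T^{(1)},\qquad G_L=G_L^{(2)}G_L^{(1)}.$$
For $\delta\ge0$ we have $\int\gamma\delta=\int\gamma^{(2)}\mathcal T^{(1)}\delta\ge(\min\gamma^{(2)})\int\gamma^{(1)}\delta$, so $\gamma>0$. Regularity passes to the product, and coranks are subadditive. This proves the first statement.

A packet drop with $p<1$ can lose $L$ packets in a row. A delay with values $d_1<d_2$ can alternate between them in runs of length $d_2-d_1$, delivering each sample twice. In both cases $r^-\le1/2$, and further stages cannot increase the rank. ∎

*2) Half-duplex sensors.* Let $\xi[t]$ be IID fair bits. The one-state channel
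$$x[t+1]=(1-\xi[t])y[t],\qquad u[t]=\xi[t]x[t] \tag{2}$$
either reads or transmits at each step. It never delivers two consecutive samples. Hence $z+z^{-1}\in\mathcal N$, while $r^+=1/2$.

More generally, a shift register of length $n$ that is cleared whenever $\xi[t]=1$ realizes
$$u[t]=\xi[t]\prod_{k=1}^n(1-\xi[t-k])\;y[t-n].$$
Delivered samples are more than $n$ steps apart, so $z^k+z^{-k}\in\mathcal N$ for $1\le k\le n$. Both bounds in Theorem 1(1) are therefore sharp.

*3) Packet reordering.* Let $(x[t+1],u[t])$ equal $(x[t],y[t])$ or $(y[t],x[t])$ with equal probabilities. The rows $g_t$ are distinct unit sequences, so $1\in\mathcal L\setminus\mathcal N$. This random channel has $\dim\mathcal L=1$.

## IV. Identification from the Law of the Corrupt Streams

Fix a set $W\subset V$ of nodes where sensor noise is allowed. A *model* consists of a spectrum $\Phi$, channels $G_i$ and noises $v_i$, and it generates $u_i=G_iy_i+v_i$. The processes $y,M_1,\dots,M_N,v_1,\dots,v_N$ are mutually independent.

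For $i\notin W$, $v_i=0$. For $i\in W$, $v_i$ is any zero-mean process with finite fourth moments. The identity channel is allowed, so the locations of corrupt channels need not be known. Two models are *equivalent* if they give $u$ the same law.

For $i\ne j$, independence gives
$$\Phi_{u_iu_j}=H_i\Phi_{ij}\overline{H_j}. \tag{3}$$
Thus equivalent models have the same partners.

**Remark 1.** The model of [1] also allows noise to enter the state. Noise that passes only through constant matrices is covered by $v_i$. Noise that passes through random matrices must be restricted in some way, because Gaussian noise added before the channel can be regarded as part of $y_i$. In that situation our results apply to the sum.

### A. Example: Removable and Irremovable Links

Suppose that node $i$ has a random delay, no noise, and two partners $j,k$. Suppose also that $H_i$ has no zeros on the circle. Then $\Phi_{u_iu_i}=|H_i|^2\Phi_{ii}+\theta$ with $\theta$ constant. Lemma 3 below gives
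$$\kappa(z):=\frac{\sum_{s,t}\operatorname{Cov}\big(u_i[0]^2,\,u_j[s]u_k[t]\big)z^{s-t}}{2\,\Phi_{u_iu_j}\overline{\Phi_{u_iu_k}}}=\frac{\gamma_i}{|H_i|^2},$$
whatever the channels at $j$ and $k$. Since $\int\Phi_{u_iu_i}=\int\gamma_i\Phi_{ii}=\int\kappa(\Phi_{u_iu_i}-\theta)$,
$$\theta=\frac{\int(\kappa-1)\Phi_{u_iu_i}}{\int\kappa}.$$
The term that creates the spurious links can thus be computed from the data and subtracted.

For the corrupted hub simulated in [1], $H_i=\frac34z^{-2}+\frac14z^{-4}$. With unit variance at the hub, $\int\kappa=2$, $\int\kappa\Phi_{u_iu_i}=7/4$ and $\int\Phi_{u_iu_i}=1$. The formula gives $\theta=3/8$, and subtracting it removes all fifteen spurious links.

In contrast, let $\sigma=1+(z+z^{-1})/4$ and consider two causal DIMs. In both, $y_1=e_1$, $\Phi_{e_1}=1$ and $y_2=y_1+e_2$. They differ as follows:
$$\begin{array}{llll}\text{chain:}&y_3=z^{-1}y_2+e_3,&\Phi_{e_2}=\sigma,&\Phi_{e_3}=1;\\[2pt] \text{triangle:}&y_3=z^{-1}(1-\sigma)y_1+z^{-1}\sigma y_2+e_3,&\Phi_{e_2}=1,&\Phi_{e_3}=1+\sigma-\sigma^2.\end{array}$$
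Both have $\Phi_{21}=1$, $\Phi_{31}=z^{-1}$, $\Phi_{32}=z^{-1}(1+\sigma)$ and $\Phi_{33}=2+\sigma$. Their values of $\Phi_{22}$ differ by $(z+z^{-1})/4$. If node 2 is read through (2), the two models are equivalent, and no method can decide whether the link $1-3$ exists.

### B. Probing a Channel with Other Streams

For zero-mean jointly Gaussian variables $\eta_1,\dots,\eta_l$, the Wick product $:\!\eta_1\cdots\eta_l\!:$ is the coefficient of $c_1\cdots c_l$ in $\exp(\eta-\frac12\mathbb E\eta^2)$, where $\eta=\sum c_m\eta_m$ [16]. It is multilinear. As a polynomial in the $\eta_m$, it involves only the covariances of distinct factors. For example, $:\!\eta_1\eta_2\!:\ =\eta_1\eta_2-\mathbb E\eta_1\eta_2$.

Fix a node $i$ and a finitely supported real sequence $a$. Put
$$U=\sum_ta[t]u_i[t],\qquad g^a=\sum_ta[t]g_t,$$
where $g_t$ are the rows of $G_i$. For $1\le l\le q\le4$ and nodes $j_1,\dots,j_l\ne i$, define
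$$X^q_{j_1\cdots j_l}[s_1,\dots,s_l]=\mathbb E\big[U^q:\!y_{j_1}[s_1]\cdots y_{j_l}[s_l]\!:\big].$$

**Lemma 3.** *This array decays exponentially in $\sum|s_m|$, and*
$$\sum_{s_1,\dots,s_l}X^q_{j_1\cdots j_l}[s_1,\dots,s_l]\prod_mz_m^{s_m}=\frac{q!}{(q-l)!}\,\mathbb E\Big[U^{q-l}\prod_m\hat g^a(z_m)\Big]\prod_m\Phi_{ij_m}(z_m). \tag{4}$$
*If the $j_m$ are distinct, the law of $u$ determines the product of (4) with $\prod_m\overline{H_{j_m}(z_m)}$.*

*Proof.* Condition on $M_i$ and $v_i$, and put $\eta_m=y_{j_m}[s_m]$. Weighting by $\exp(\eta-\frac12\mathbb E\eta^2)$ shifts the Gaussian variable $U$ by $\sum c_m\alpha_m$, where $\alpha_m=\sum_rg^a[r]R_{ij_m}[r-s_m]$. Comparing coefficients and then averaging gives
$$X^q_{j_1\cdots j_l}=\frac{q!}{(q-l)!}\,\mathbb E\Big[U^{q-l}\prod_m\alpha_m\Big].$$
The $L^4$ norm of $\alpha_m$ decays exponentially in $|s_m|$. Hölder's inequality gives the decay of the array, and taking transforms gives (4).

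For distinct nodes, form the Wick polynomial in $u_{j_1}[s_1],\dots,u_{j_l}[s_l]$ using their observed cross-covariances. Given $y$, these variables and $U$ are independent, and $\mathbb E[u_j|y]=H_jy_j$. The polynomial has degree at most one in each variable, so its conditional mean is the Wick product of the $(H_{j_m}y_{j_m})[s_m]$. Its correlation with $U^q$ is therefore $X^q_{j_1\cdots j_l}$ filtered by the $H_{j_m}$. ∎

A partner with a regular channel can be used twice. For a bounded symmetric array $X$, define $\mathcal KX=\mathbb E[GXG^\top]$.

**Lemma 4.** *Suppose that the channel is regular and $X[s,s']$ is symmetric and decays exponentially in $|s|+|s'|$. If $\mathcal KX=0$, then $X=0$.*

*Proof.* Suppose $X\ne0$. An exponentially decaying sequence with all moments zero vanishes, since its transform is analytic. So there is a least $m\ge0$ for which
$$\rho[k]=\sum_ss^mX[s+k,s]$$
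is not identically zero. By minimality, $\sum_ss^mX[r+s,r'+s]=\rho[r-r']$ for all $r,r'$. Thus $\rho$ is even, and it decays exponentially.

Let $\delta$ be its transform. By stationarity of the channel, for every $t$,
$$0=\sum_ss^m(\mathcal KX)[t+s,s]=\sum_{r,r'}\mathbb E\big[g_t[r]g_0[r']\big]\rho[r-r']=\mathbb E\langle g_t,g_0\rangle_\delta .$$
Hence $\mathcal T\delta=0$. Lemma 1 and regularity give $\delta=0$, a contradiction. ∎

### C. Determining the Spectrum

Set $\mathcal A_i=\mathcal L_i$ for $i\in W$, and $\mathcal A_i=\mathcal N_i$ for $i\notin W$. The following is the main result.

**Theorem 2.** *Suppose that a model satisfies one of the following conditions:*

*(a) every node has at least four partners;*

*(b) every channel is regular, and every node of $W$ has at least two partners.*

*Then the spectrum $\Phi'$ of any equivalent model satisfies*
$$F\Phi'F^*=\Phi+\operatorname{diag}(\delta_1,\dots,\delta_N),\qquad\delta_i\in\mathcal A_i, \tag{5}$$
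*where $F=\operatorname{diag}(H_i'/H_i)$ has no zeros or poles on the circle. Only moments of $u$ up to order eight are needed. Under (b) with $W=\emptyset$, order four suffices.*

*Conversely, take any model in which each $v_i$, $i\in W$, is stationary Gaussian with spectrum bounded away from zero. For any $\delta_i\in\mathcal A_i$ and all sufficiently small $\epsilon_i$, some equivalent model has spectrum $\Phi+\operatorname{diag}(\epsilon_i\delta_i)$.*

The competing model need not satisfy (b), and its state dimensions are unrestricted.

*Proof.* Primes denote the competing model. We use repeatedly that a nonzero rational function has finitely many zeros, so that it can be cancelled from an identity between continuous functions. Every moment used has degree at most four in each stream, and is finite by conditioning on $y$.

**Step 1: Second moments of the channels.** Suppose that $i$ has two partners $j,k$. Apply Lemma 3 with $q=l=2$, and divide by $\Phi_{u_iu_j}(z_1)\Phi_{u_iu_k}(z_2)$. By (3), for every $a$,
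$$\frac{\mathbb E[\hat g^a(z_1)\hat g^a(z_2)]}{H_i(z_1)H_i(z_2)}=\frac{\mathbb E[\hat g'^a(z_1)\hat g'^a(z_2)]}{H_i'(z_1)H_i'(z_2)}. \tag{6}$$
Taking $a=b_0$ and $z_2=z_1^{-1}$ shows that $F_i=H_i'/H_i$ satisfies $|F_i|^2=\gamma_i'/\gamma_i$. So $F_i$ has no zeros or poles on the circle.

Replace $y_i'$ by $F_iy_i'$ and $G_i'$ by $G_i'F_i^{-1}$. This leaves the data unchanged. The new channel may be noncausal, but it is stationary with exponentially decaying moments, which is all that we use about the primed model. Now
$$H_i'=H_i,\qquad \mathbb E[g'^a\otimes g'^a]=\mathbb E[g^a\otimes g^a]\quad\text{for all }a. \tag{7}$$
In particular $\mathcal K_i'=\mathcal K_i$, because $a^\top(\mathcal K_iX)a=\mathbb E[(g^a)^\top Xg^a]$. Perform this normalization at every node with at least two partners.

Under (b), a node $i$ may have a single partner $j$. Since $N\ge3$ and the partner relation is connected, $j$ has already been normalized. Independence gives
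$$\operatorname{Cov}(U^2,u_j[s]u_j[s'])=(\mathcal K_jX^2_{jj})[s,s'].$$
By Lemma 4, $X^2_{jj}$ is the same in both models. Also $H_i\Phi_{ij}=H_i'\Phi'_{ij}$ by (3). Now (4) gives (6) for this node, and we normalize it in the same way.

All nodes now satisfy (7). By (3), $\Phi'_{ij}=\Phi_{ij}$ for $i\ne j$. Put $\delta_i=\Phi'_{ii}-\Phi_{ii}\in\mathcal R$. It remains to prove that $\delta_i\in\mathcal A_i$.

**Step 2: Nodes without noise.** For $i\notin W$, the equality of $\mathbb EU^2$ in the two models and (7) give $\mathbb E\langle g^a,g^a\rangle_{\delta_i}=0$ for all $a$. Hence $\mathcal T_i\delta_i=0$. Under (b) this gives $\delta_i=0$, using only moments up to order four.

Since $\mathcal N_i=\mathcal L_i\cap\ker\mathcal T_i$, it now suffices to prove $\delta_i\in\mathcal L_i$ for every $i$ under (a), and for $i\in W$ under (b). Fix such a node.

**Step 3: Higher moments.** Choose two partners $j,k$. By Lemma 3 with $q=4$ and $l=2$, both $X^4_{jk}$ and
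$$\mathbb E\big[U^2\,|\hat g^a(z)|^2\big] \tag{8}$$
are the same in the two models. We claim that the same holds for
$$\mathbb E\big[|\hat g^a(z_1)|^2\,|\hat g^a(z_2)|^2\big]. \tag{9}$$
Under (a), this follows from Lemma 3 with $q=l=4$ and four distinct partners.

Under (b), consider the observable array
$$\mathbb E\Big[U^4\big(u_j[s]u_j[s']-\mathbb Eu_j[s]u_j[s']\big)\big(u_k[t]u_k[t']-\mathbb Eu_k[t]u_k[t']\big)\Big].$$
Conditioning on $y$ shows that it equals $(\mathcal K_j\otimes\mathcal K_k)Y$, where
$$Y[s,s',t,t']=\mathbb E\big[U^4:\!y_j[s]y_j[s']\!:\ :\!y_k[t]y_k[t']\!:\big].$$
By Wick's product formula, $Y$ is the sum of $X^4_{jjkk}$, four terms of the form $R_{jk}X^4_{jk}$, and two terms of the form $R_{jk}R_{jk}\,\mathbb EU^4$. The last six terms agree in the two models. Therefore
$$Y-Y'=X^4_{jjkk}-X'^4_{jjkk}.$$
This difference decays exponentially, is symmetric in each pair of indices, and is annihilated by $\mathcal K_j\otimes\mathcal K_k$. Applying Lemma 4 to one pair of indices and then to the other shows that it vanishes. The claim now follows from (4).

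**Step 4: A vanishing variance.** Put $\zeta=\langle g^a,g^a\rangle_{\delta_i}$ and $\zeta'=\langle g'^a,g'^a\rangle_{\delta_i}$. Integrating (8) against $\delta_i$, and using (7) and the equality of $\mathbb EU^2$, gives
$$\operatorname{Cov}(U^2,\zeta)=\operatorname{Cov}(U'^2,\zeta').$$
The noise is independent of the channel, so $\mathbb E[U^2|M_i]$ equals $\langle g^a,g^a\rangle_{\Phi_{ii}}$ plus a constant. The same holds in the primed model. Hence
$$\operatorname{Cov}\big(\langle g^a,g^a\rangle_{\Phi_{ii}},\zeta\big)=\operatorname{Cov}\big(\langle g'^a,g'^a\rangle_{\Phi'_{ii}},\zeta'\big)=\operatorname{Cov}\big(\langle g^a,g^a\rangle_{\Phi'_{ii}},\zeta\big),$$
where the last equality uses (7) and (9). Subtracting the left side from the right gives
$$\operatorname{Var}\zeta=0 .$$
This holds for every $a$, so polarization gives $\delta_i\in\mathcal L_i$. This proves (5).

**Step 5: The converse.** Keep the channels and replace $\Phi$ by $\Phi+\operatorname{diag}(\epsilon_i\delta_i)$. For $i\in W$, replace $v_i$ by Gaussian noise with spectrum $\Phi_{v_i}-\epsilon_i\mathcal T_i\delta_i$. These spectra are positive for small $\epsilon_i$.

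Given all channels, $u$ is Gaussian. The change in $\Phi$ adds $\epsilon_i\langle g_t,g_s\rangle_{\delta_i}$ to the conditional covariance of $u_i[t]$ and $u_i[s]$, and changes nothing else. For $i\notin W$ this term is zero. For $i\in W$ it is nonrandom and is cancelled by the change in the noise. The conditional laws therefore agree, and so do the laws. ∎

## V. Consequences for the Network Structure

Let $Z=\{i:\mathcal A_i\ne\{0\}\}$.

**Corollary 1.** *Under (a) or (b), the graph of every equivalent model is contained in $\Gamma_Z$, and it equals $\Gamma$ if $Z=\emptyset$. If the noises are as in the converse part of Theorem 2, some equivalent model has graph exactly $\Gamma_Z$.*

*Proof.* The first part follows the argument of [1, Theorem 3]. The filter $F$ in (5) does not affect the graph, which settles the case $Z=\emptyset$. In general, with $K=\Phi^{-1}$ and $\Delta=\operatorname{diag}(\delta_i)$,
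$$(\Phi+\Delta)^{-1}=K-K_{VZ}(I+\Delta_{ZZ}K_{ZZ})^{-1}\Delta_{ZZ}K_{ZV}.$$
The inverse on the right exists because $\Phi+\Delta$ is positive definite. It is block diagonal over the components of the subgraph induced by $Z$. So a nonzero entry requires a path with all intermediate nodes in $Z$.

For the second part, perturb one node $i\in Z$ by $\epsilon\delta_i$ with $\delta_i\ne0$. The entry $K_{pq}$ becomes
$$K_{pq}-\frac{\epsilon\delta_i}{1+\epsilon\delta_iK_{ii}}K_{pi}K_{iq}.$$
For small $\epsilon\ne0$, all existing edges survive. A product of nonzero rational functions is nonzero, so all neighbors of $i$ become adjacent. Repeat this over $Z$, using $(\Gamma_S)_{\{i\}}=\Gamma_{S\cup\{i\}}$. ∎

**Corollary 2.** *The law of $u$ determines $\Gamma$ exactly in each of the following cases.*

1. *Every node has at least four partners, every channel has $r^+>1/2$, and the channels at the nodes of $W$ have $r^-<1$.*
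2. *Every channel is a standard cascade and $W=\emptyset$. The network is arbitrary, and moments up to order four suffice.*
3. *Every channel is a standard cascade, and every node of $W$ has a lossy channel and at least two partners.*

*Proof.* By Theorem 1 and Lemma 2, $Z=\emptyset$ in each case. Apply Corollary 1. ∎

**Remark 2.** Gaussian noise added to an otherwise clean stream leaves the infinite dimensional ambiguity $\mathcal L=\mathcal R$. Now insert a packet drop, with any loss probability in $(0,1)$, ahead of that noise. By Theorem 2 and Lemma 2, the ambiguity disappears. A random delay has the same effect. The reordering channel of Section III-B does not, since it still allows white noise to be traded against signal.

## VI. Conclusion

For Gaussian networks satisfying (a) or (b), we have determined which spurious links of [1] are unavoidable. They arise only at nodes whose channel erases some spectral perturbation, or turns one into a nonrandom covariance that sensor noise can imitate. The first requires a best throughput of at most one half. The second, when the covariance is nonzero, requires a worst throughput of one. Random delays and packet drops do neither.

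Several questions remain. We do not know whether four partners are necessary for channels that are not regular. Non-Gaussian signals, and noise injected between two random stages, are not covered. Finally, the record length needed to exploit Remark 2 must grow as losses become rare, and its rate of growth is open.

## Appendix: Proof of Theorem 1

Below, $c$ denotes constants that do not depend on $L$ or on the realization of the channel.

**Lemma 5.** *For nonzero $\delta\in\mathcal R$, the form $\langle\cdot,\cdot\rangle_\delta$ has rank at least $L-c$ on the sequences supported in $[1,L]$.*

*Proof.* Write $\delta=P/|Q|^2$, where $Q$ is a real polynomial of degree $d$ and $P$ is a nonzero symmetric Laurent polynomial of degree $m$. Restrict the form to sequences with transform $Q\hat f$, where $f$ is supported in $[1,L-d]$. It becomes the Toeplitz matrix of $P$ of size $L-d$. This matrix is banded with a nonzero outermost diagonal, so its rank is at least $L-d-m$. ∎

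**Proof of part 1.** Since $\mathcal N\subset\ker\mathcal T$, Lemma 1 gives $\dim\mathcal N\le n$.

Suppose $0\ne\delta\in\mathcal N$. The vectors $a\in\mathbb R^L$ with $\sum_ta[t]o_t=0$ form a subspace of codimension at most $n$. By (1), for these $a$ the sequence $g^a$ is supported in $[1,L]$, where it equals $a^\top G_L$. These sequences form a space of dimension at least $\operatorname{rank}G_L-n$, on which $\langle\cdot,\cdot\rangle_\delta$ vanishes identically.

A symmetric form of rank $k$ on $\mathbb R^L$ can vanish identically only on subspaces of dimension at most $L-k/2$. Lemma 5 therefore gives $\operatorname{rank}G_L\le L/2+c$ almost surely. Hence $r^+\le1/2$.

**Proof of part 2.** Let $\delta_1\in\mathcal L\setminus\mathcal N$, so that $\mathcal T\delta_1$ is a nonzero element of $\mathcal R$. Almost surely, $(\langle g_t,g_s\rangle_{\delta_1})_{1\le s,t\le L}$ is the Toeplitz matrix of $\mathcal T\delta_1$. By Lemma 5, the rows $g_1,\dots,g_L$ span a space of dimension at least $L-c$. By (1), their restrictions to $s\le0$ have rank at most $n$. Thus
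$$\operatorname{rank}G_L\ge L-c\quad\text{almost surely}. \tag{10}$$
So $r^-=1$, and part 1 gives $\mathcal N=\{0\}$.

Next we show that, almost surely, the bounded solutions of $Gx=0$ form a finite dimensional space. By stationarity, (10) holds for the diagonal block $G_I$ of every finite interval $I$. By (1), a solution satisfies $G_Ix_I\in\mathcal S_I$, where $\mathcal S_I$ is a subspace of dimension at most $n$ that does not depend on $x$. The restrictions of solutions to $I$ thus span at most $c+n$ dimensions. Finitely many independent sequences remain independent on a long enough interval, so the same bound holds for the solutions themselves.

Now suppose that $\delta_2\in\mathcal L$ is linearly independent of $\delta_1$. We must show that $G$ is deterministic. For $m=1,2$, let $\Delta_m$ and $E_m$ be the doubly infinite Toeplitz matrices of $\delta_m$ and $\mathcal T\delta_m$. Then $G\Delta_mG^\top=E_m$. All matrix products here converge absolutely almost surely, by Assumption 1. Put
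$$J=E_2G\Delta_1-E_1G\Delta_2 .$$
Toeplitz matrices of this kind commute, so $JG^\top=E_2E_1-E_1E_2=0$. The rows $J_t$ are therefore summable solutions of $Gx=0$, and they lie in a finite dimensional space.

For fixed $s$, $\sum_t\mathbb E|J_t[s]|<\infty$, so $J_t[s]\to0$ almost surely as $t\to\infty$. In a finite dimensional space, pointwise convergence implies norm convergence. Hence $\|J_t\|_1\to0$ almost surely. The law of $\|J_t\|_1$ does not depend on $t$, and so $J=0$.

Let $\tilde G$ be obtained from $G$ by independently resampling $M[0]$, and put $S=G-\tilde G$. Then $S[t,s]=0$ unless $s\le0\le t$, so the entries of $S$ are almost surely absolutely summable. The identity $J=0$ holds for both $G$ and $\tilde G$, which gives $E_2S\Delta_1=E_1S\Delta_2$. For the continuous function $\hat S(w,z)=\sum S[t,s]w^{-t}z^s$ on the torus, this reads
$$\big[(\mathcal T\delta_2)(w)\,\delta_1(z)-(\mathcal T\delta_1)(w)\,\delta_2(z)\big]\hat S(w,z)=0 .$$
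Whenever $(\mathcal T\delta_1)(w)\ne0$, the bracket is a nonzero rational function of $z$. It is thus nonzero on a dense set, and $S=0$.

By stationarity, resampling any single $M[t]$ leaves $G$ unchanged almost surely. Each entry of $G$ depends on finitely many of the $M[t]$. Resampling them one at a time shows that the entry equals an independent copy of itself, so it is constant. Therefore $G$ is deterministic, and then $\mathcal L=\mathcal R$ by definition. ∎
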